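\documentclass{article}

\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\title{Asymptotics from a Single Expansion: \\ A Short Proof and a Correction for the Kernel Method of Moments}
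\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel method of moments (KMM) estimates a parameter from conditional moment restrictions by combining maximum mean discrepancy with an entropy penalty of weight $\epsilon$.
Its main theorem asserts consistency and asymptotic normality with the semi-parametrically efficient variance.
We show that this theorem cannot be proved as stated: for every fixed $\epsilon$ the asserted variance is wrong, already for a distribution on four points.
We then give a short, self-contained proof of a corrected theorem.
The estimator is $\sqrt n$-consistent and asymptotically normal with an explicit sandwich variance, which lies within a factor $1+O(\epsilon^{-2})$ of the efficiency bound and attains the bound if $\epsilon\to\infty$.
The proof rests on concavity and one quadratic expansion.
It needs repaired assumptions on the reference distribution and the regularization parameter, without which even consistency fails.
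For infinite-dimensional instrument spaces, which the original argument does not cover, the rate and the limit law also use a fourth moment and slightly more smoothness.
\end{abstract}

\section{Introduction}
Conditional moment restrictions (CMR) describe a parameter by requiring that a residual has mean zero given some instruments.
The benchmark for estimating such a parameter is the variance bound of \citet{chamberlain}.
Generalized empirical likelihood (GEL) estimators, which reweight the sample, attain this bound when the number of instrument functions grows at a suitable rate \citep{din}.
The kernel method of moments of \citet{kmm}, henceforth KNSZ, measures the distance to the sample by maximum mean discrepancy (MMD) and can therefore place mass away from the data.
The main result of KNSZ (their Theorems~3.4 and~3.7 with Corollary~3.8) states that KMM is consistent, asymptotically normal and efficient.
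Its proof passes through twelve lemmas, linearizes the first order conditions of a saddle point problem and inverts a block operator.

Two steps of that proof fail.
First, an off-diagonal block is set to zero although it does not vanish, and this changes the asymptotic variance.
Second, a covariance operator of finite trace is given a bounded inverse, which is possible only in finite dimension.
A simpler proof therefore has to be a proof of a corrected statement.
Ours works with values of the objective.
We expand it once, around an explicit dual variable that is a sample mean, and obtain both the rate and the limit law from this expansion.
We need no first order conditions, block inversion, Donsker classes or source conditions, and the inner supremum need not be attained.

\paragraph{Our Contributions}
\begin{enumerate}
\item We prove consistency under second moments for instrument spaces of any dimension.
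\item We prove $\sqrt n$-consistency and asymptotic normality from three lemmas and identify the correct variance. The whole range $\lambda_n\asymp n^{-\xi}$, $0<\xi<1/2$, of regularization parameters is covered.
\item We bound the loss of efficiency and recover the conclusion of KNSZ when $\epsilon\to\infty$.
\item We give counterexamples to the original variance formula and to the sufficiency of two of the original assumptions.
\end{enumerate}
Section~\ref{sec:background} fixes the setting and Section~\ref{sec:kmm} states the results, including every change to the original hypotheses.
The counterexamples are in Section~\ref{sec:examples}, and Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and what remains open.
Appendix~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:background}
\paragraph{Conditional Moment Restrictions}
Let $W_1,\dots,W_n$ be independent copies of $W=(X,Z)\sim P_0$.
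We write $E$ for expectation under $P_0$ and $E_n$ for expectation under the empirical distribution $\hat P_n$.
Given a moment function $\psi(x;\theta)\in\R^m$, the parameter $\theta_0\in\Theta\subset\R^p$ solves
\begin{equation}\label{eq:cmr}
E[\psi(X;\theta)\mid Z]=0\quad\text{a.s.}
\end{equation}
A constant $Z$ gives unconditional moment restrictions.
Put $\psi_0=\psi(X;\theta_0)$ and
\[
V_0=E[\psi_0\psi_0^T\mid Z],\qquad D_0=E[\nabla_\theta\psi(X;\theta_0)\mid Z]\in\R^{m\times p},\qquad s=D_0^TV_0^{-1}\psi_0 .
\]
The vector $s$ is the efficient score, $\cI=E[ss^T]=E[D_0^TV_0^{-1}D_0]$ is the information, and $\Xi_0=\cI^{-1}$ is Chamberlain's bound.

\paragraph{Function Spaces}
Let $\cF$ be a separable reproducing kernel Hilbert space (RKHS) of functions of $w=(x,z)$ with a bounded measurable kernel $k$.
Let $\cH\subseteq L^2(P_Z;\R^m)$ be a separable Hilbert space of instrument functions with $\sup_z|h(z)|\le C\|h\|_\cH$.
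We assume that $\cH$ is \emph{rich}: if $\chi(Z)$ is integrable and $E[\chi(Z)^Th(Z)]=0$ for all $h\in\cH$, then $\chi(Z)=0$ a.s.
The proof of KNSZ uses both boundedness properties and richness, and Gaussian kernels provide all three.

\paragraph{Divergences}
Let $\varphi$ be convex on $[0,\infty)$, so that its conjugate $\varphi^*$ is convex and nondecreasing, possibly with infinite values.
As in KNSZ, the first two derivatives of $\varphi^*$ at zero exist and equal one.
Adding a constant, we may take $\varphi^*(0)=0$.
Examples are $\varphi^*(y)=e^y-1$ (Kullback--Leibler) and $\varphi^*(y)=-\log(1-y)$ (Burg).

\section{Kernel Method of Moments}\label{sec:kmm}
\subsection{The Estimator}
KMM depends on a reference distribution $\omega$, a regularization parameter $\lambda_n\ge0$ and an entropy weight.
We let the weight be a deterministic positive sequence $\epsilon_n\to\epsilon\in(0,\infty]$; in KNSZ it is constant.
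Put $\tau_n=\epsilon_n\lambda_n$.

\begin{definition}[KMM]\label{def:kmm}
For $\beta=(\eta,f,h)\in\cM:=\R\times\cF\times\cH$ let
\[
L(\theta,\beta)=E_n[\eta+f]-E_\omega\big[\varphi^*\big(\eta+f(W)-\psi(X;\theta)^Th(Z)\big)\big]-\frac{\epsilon_n}{2}\|f\|_\cF^2-\frac{\tau_n}{2}\|h\|_\cH^2
\]
and $R(\theta)=\sup_{\beta\in\cM}L(\theta,\beta)$.
A KMM estimator is any $\hat\theta\in\Theta$ with $R(\hat\theta)\le\inf_\Theta R+o_p(n^{-1})$.
\end{definition}
This is the objective in Definition~3.3 of KNSZ, evaluated at $\epsilon_n\beta$ and divided by $\epsilon_n$.
The rescaling does not change the minimizers in $\theta$.

\subsection{Asymptotic Properties}
Let $M(x)=1+\sup_{\theta\in\Theta}|\psi(x;\theta)|$.
The assumptions are lettered as in KNSZ.

\begin{theorem}[Consistency]\label{th:consistency}
Suppose that
a)~\eqref{eq:cmr} holds at $\theta_0$ and at no other point of $\Theta$;
b)~$\Theta$ is compact;
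c)~at each $\theta\in\Theta$, $\psi(X;\cdot)$ is a.s.\ continuous;
d)~$E[M^2]<\infty$;
e)~$V_0$ is a.s.\ invertible;
f)~$\omega=(1-\alpha)\hat P_n+\alpha Q$, where $\alpha\in[0,1]$ is $O_p(n^{-1})$ and the possibly random distribution $Q$ satisfies $E_Q[\varphi^*(c_0M)]=O_p(1)$ for some constant $c_0>0$; and
g)~$\tau_n\pto0$ and, if $\dim\cH=\infty$, $\sqrt n\,\tau_n\pto\infty$.
Then $\hat\theta\pto\theta_0$.
\end{theorem}

The limit law involves the kernel.
Let $L_0^2$ be the space of centered functions in $L^2(P_0)$, define $\iota:\cF\to L_0^2$ by $\iota f=f-E[f]$, and put $T=\iota\iota^*$.
Thus $Tu$ is the function $w\mapsto E[k(w,W)u(W)]$ minus its mean, and $\|T\|\le\sup_wk(w,w)$.
Let $\Pi$ be the orthogonal projection of $L^2_0$ onto the closed subspace
\[
\cU=\{\psi_0^Th(Z):\ h\text{ measurable},\ E[h^TV_0h]<\infty\}.
\]
When $\cI$ is finite, the components of $s$ lie in $\cU$. Letting operators act componentwise, define
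\begin{equation}\label{eq:score}
A_\epsilon=\Pi(I+T/\epsilon)^{-1}\big|_\cU,\qquad s_\epsilon=A_\epsilon^{-1}s,\qquad J=E[s_\epsilon s^T].
\end{equation}
The operator $A_\epsilon$ is self-adjoint with spectrum in $[1/b,1]$, where $b=1+\|T\|/\epsilon$.
Hence $J$ is symmetric and $J\succeq\cI$.
For $\epsilon=\infty$ we have $A_\epsilon=I$ and $b=1$.

\begin{theorem}[Asymptotic Normality]\label{th:normality}
In addition to a)--g), suppose that
h)~$\theta_0$ is interior to $\Theta$;
i)~$\psi(x;\cdot)$ is continuously differentiable on a ball around $\theta_0$, where $|\nabla_\theta\psi(x;\theta)|\le M_1(x)$ and $E[M_1^2]<\infty$; and
j)~$\cI$ is finite and invertible.
If $\dim\cH=\infty$, suppose also that
k)~$\lambda_n$ is deterministic, $E[M^4]<\infty$, $(\varphi^*)'(y)=1+y+O(y^2)$ near zero, and $\nabla_\theta\psi(x;\cdot)$ is Lipschitz on the ball with a $P_0$-integrable constant.
Then
\[
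\sqrt n(\hat\theta-\theta_0)=-J^{-1}\sqrt n\,E_n[s_\epsilon]+o_p(1)\ \dto\ N(0,\Xi(\epsilon)),
\qquad \Xi(\epsilon)=J^{-1}E[s_\epsilon s_\epsilon^T]J^{-1}.
\]
In particular, $|\hat\theta-\theta_0|=O_p(n^{-1/2})$.
\end{theorem}

\begin{remark}[Assumptions that are kept or weakened]
Assumptions a)--c), e) and h) are those of KNSZ.
They state d) and i) as finiteness of conditional moments and use them as uniform bounds on these moments, which imply our versions.
Their j) asks that $D_0$ have rank $p$ a.s., which forces $m\ge p$.
Ours asks only that $\Xi_0$ be defined.
We use neither universality of $k$ nor Lipschitz continuity of the instruments.
\end{remark}

\begin{remark}[Assumptions that are strengthened]\label{rem:changes}
KNSZ require only second moments under $Q$ and only the upper bound $\lambda_n=O_p(n^{-\xi})$ with $0<\xi<1/2$.
Section~\ref{sec:examples} shows that neither is enough.
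Our f) is a second moment condition when $\varphi^*$ grows quadratically, and it holds for every $\varphi$ when $M$ is bounded under $Q$.
For fixed $\epsilon$, our g) admits $\lambda_n\asymp n^{-\xi}$ for all $0<\xi<1/2$.

Assumption k) is new, and we do not claim that it is necessary.
It concerns only a case that the original proof does not reach.
That proof needs the covariance operator of $h\mapsto\psi_0^Th(Z)$ to have both a finite trace and a bounded inverse on $\cH$, which forces $\dim\cH<\infty$.
\end{remark}

\begin{corollary}[Efficiency]\label{cor:efficiency}
Under the assumptions of Theorem~\ref{th:normality},
\[
\Xi_0\preceq\Xi(\epsilon)\preceq\frac{(1+b)^2}{4b}\,\Xi_0,\qquad b=1+\|T\|/\epsilon .
\]
Moreover, $\Xi(\epsilon)=\Xi_0$ if and only if $A_\epsilon$ preserves the span of the components of $s$.
In particular, if $\epsilon_n\to\infty$, then $\sqrt n(\hat\theta-\theta_0)\dto N(0,\Xi_0)$.
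\end{corollary}
For example, $\epsilon_n=\log(n+1)$ and $\lambda_n=n^{-\xi}$ give an efficient estimator for every $0<\xi<1/2$.
For a kernel bounded by one, the factor in the corollary is at most $9/8$ when $\epsilon=1$ and is below $1.003$ when $\epsilon=10$.

\section{Counterexamples}\label{sec:examples}
\paragraph{Failure of Efficiency}
Let $X$ be uniform on $\{-1,1\}$ and independent of $Z$.
Take $\psi(x;\theta)=x-\theta$ and $\Theta=[-\frac12,\frac12]$, so that $\theta_0=0$, $V_0=1$, $D_0=-1$ and $\Xi_0=1$.
The sample mean attains this bound.
Run KMM with $k(w,w')=e^{-|w-w'|^2}$, the Kullback--Leibler divergence, $Q=P_0$, $\alpha=1/n$, $\lambda_n=n^{-1/4}$ and a fixed $\epsilon<\infty$.
Consider two designs:
\begin{itemize}
\item[(i)] $Z\in\{0,1\}$ with $P(Z=1)=1/4$, and $\cH=\R^2$ is the space of all functions of $Z$;
\item[(ii)] $Z$ is uniform on $[0,1]$, and $\cH$ is the Gaussian RKHS on $[0,1]$.
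\end{itemize}
Both satisfy all assumptions of KNSZ and all assumptions of Theorem~\ref{th:normality}.

\begin{proposition}\label{prop:counter}
Let $\kappa=(1-e^{-4})/2$ and $\mu(z)=E[e^{-(z-Z)^2}]$. In both designs the asymptotic variance of KMM is
\[
\Xi(\epsilon)=1+\frac{\kappa^2\operatorname{Var}(\mu(Z))}{(\epsilon+\kappa E[\mu(Z)])^2}>1=\Xi_0 .
\]
\end{proposition}
Here KMM behaves like a weighted mean of the $X_i$ with the unequal weights $\epsilon+\kappa\mu(Z_i)$.
Theorem~3.7 and Corollary~3.8 of KNSZ are therefore false.
Design (i), in which $\lambda_n=0$ gives the same limit, also refutes their Theorems~A.2 and~B.2.
The error lies in the proof of their Theorem~A.2, which infers from $E[\psi_0^Th(Z)]=0$ and the boundedness of $k$ that $E[f(W)\,\psi_0^Th(Z)]=0$ for all $f\in\cF$.
In our example, with $f=k((1,0),\cdot)$ and $h>0$, this expectation equals $\kappa E[e^{-Z^2}h(Z)]>0$.

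\paragraph{Heavy-Tailed Reference Distributions}
Let $Z$ be constant, $\cH=\R$, $X\sim N(0,1)$ and $\psi(x;\theta)=x-\theta$.
Use the Kullback--Leibler divergence with $\alpha=1/n$, and let $Q$ be Student's distribution with three degrees of freedom, which has a finite second moment.
Every $f\in\cF$ is bounded, so $L(\theta,\beta)=-\infty$ unless $h=0$.
Hence $R$ does not depend on $\theta$, and every point of $\Theta$ is a minimizer.

\paragraph{Insufficient Regularization}
Take design (ii) with Burg's entropy and $\alpha=\lambda_n=0$.
The $Z_i$ are a.s.\ distinct, so for each $\theta$ some $h\in\cH$ satisfies $h(Z_i)=X_i-\theta$ for all $i$.
Then $L(\theta,(0,0,yh))=E_n[\log(1+y(X-\theta)^2)]\to\infty$ as $y\to\infty$.
Hence $R\equiv\infty$, and again every point of $\Theta$ is a minimizer.

\section{Related Work}\label{sec:related}
The closest work is \citet{kmm}, to whom the estimator and the form of the statements are due.
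We know of no other proof of their theorem and of no earlier correction.
The revised version of \citet{fgel} transfers their results to functional GEL and likewise inverts the unregularized covariance operator.
\citet{smm} study the consistency and rate of an optimal transport variant.

Tikhonov regularization for a continuum of moments goes back to \citet{carrasco}.
\citet{vmm} prove efficiency of a kernel estimator whose objective is quadratic in the instrument and uses a preliminary estimate.
They assume bounded moment functions and Donsker conditions.
The lower bound on the regularization in g) appears in their work, as does the idea of identifying the limiting variance variationally.
\citet{din} treat GEL with a growing number of moments under conditions of the same kind as k).
Fourth moments and second derivatives are also used by \citet{kmd}, who obtain a sandwich variance for an unweighted kernel criterion.
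None of these estimators has an MMD penalty on the candidate distribution.

Several of our tools are classical.
Testing the objective at a small multiplier to prove consistency is the argument of \citet{neweysmith}, which KNSZ also follow.
Approximating the multiplier by its linearization is standard in empirical likelihood \citep{owen}.
The passage from a local to a global optimum by convexity is taken from \citet{hjort}, and the derivation of a limit law from a quadratic approximation follows \citet[Section~7]{neweymcfadden}.
The upper bound in Corollary~\ref{cor:efficiency} is a matrix Kantorovich inequality \citep[cf.][]{marshall}.
What we add is the expansion of Lemma~\ref{lem:expansion} for the regularized saddle point objective, the variance $\Xi(\epsilon)$ and the counterexamples.

\section{Conclusion}\label{sec:conclusion}
The first order theory of KMM follows from concavity and a single expansion of its objective.
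The expansion shows that the MMD term survives in the limit and changes the weighting of the moments.
KMM with a fixed entropy weight is therefore inefficient in general, while a slowly growing weight restores efficiency.
It remains open how far Assumption~k) can be weakened for infinite-dimensional instrument spaces.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Definitions and Preliminaries}
Constants $C,c>0$ do not depend on $n$, and suprema are handled in outer probability.
Besides the central limit theorem we use three standard facts about i.i.d.\ variables in a separable Hilbert space.
\begin{itemize}
\item If $E\|Y\|^q<\infty$, then $\max_{i\le n}\|Y_i\|=o_p(n^{1/q})$.
\item If $E\|Y\|^2<\infty$, then $E_n[Y]-E[Y]=O_p(n^{-1/2})$.
\item If $Y_\theta$ is a.s.\ continuous at each point of a compact set and $E\sup_\theta\|Y_\theta\|<\infty$, then $E[Y_\theta]$ is continuous and $\sup_\theta\|E_n[Y_\theta]-E[Y_\theta]\|\pto0$.
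This uniform law follows by covering the set with finitely many balls of small expected oscillation \citep[cf.][Lemma~2.4]{neweymcfadden}.
\end{itemize}

\paragraph{The Objective}
Define $g_\theta(w),a_\theta(w)\in\cM$ by
\[
\ip{g_\theta(w)}{\beta}=\psi(x;\theta)^Th(z),\qquad \ip{a_\theta(w)}{\beta}=\eta+f(w)-\psi(x;\theta)^Th(z).
\]
Both have norm at most $CM(x)$, and we omit the subscript at $\theta_0$.
Put $\hat g(\theta)=E_n[g_\theta]$, so that $\hat g(\theta_0)=O_p(n^{-1/2})$.
Let $\Gamma=\operatorname{diag}(0,\epsilon_nI,\tau_nI)$ and $\rho(y)=\varphi^*(y)-y$.
Then $\rho\ge0$ and $\rho(y)=y^2/2+o(y^2)$.
The function $L(\theta,\cdot)$ is concave, and
\begin{equation}\label{eq:L}
L(\theta,\beta)=\ip{\hat g(\theta)}{\beta}-E_n[\rho(\ip{a_\theta}{\beta})]-\tfrac12\ip{\beta}{\Gamma\beta}+o_p(n^{-1})
\end{equation}
uniformly on any set on which $\|\beta\|$ and $\max_i|\ip{a_\theta(W_i)}{\beta}|$ are uniformly $o_p(1)$.
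Indeed, the remainder equals $\alpha(E_n-E_Q)[\varphi^*(\ip{a_\theta}{\beta})]$.
The $E_n$-term is $o_p(1)$ by continuity of $\varphi^*$ at zero.
For small $\|\beta\|$, convexity and $|\varphi^*(y)|\le\varphi^*(|y|)$ bound the $E_Q$-term by $C\|\beta\|E_Q[\varphi^*(c_0M)]=o_p(1)$.

\paragraph{The Natural Norm}
Let $\Sigma=E[a\otimes a]$ and define
\[
(\Lambda,r_n)=\begin{cases}
\big(\Sigma+\operatorname{diag}(0,\epsilon_nI,0),\ n^{-1/2}\big)&\text{if }\dim\cH<\infty,\\
\big(\Sigma+\Gamma,\ (n\tau_n)^{-1/2}\big)&\text{if }\dim\cH=\infty,
\end{cases}
\qquad \|\beta\|_\Lambda^2=\ip{\beta}{\Lambda\beta}.
\]
By g) we have $r_n^2=o_p(n^{-1/2})$, and we may assume $\tau_n\le1$.
Since $E[g]=0$, Jensen's inequality gives $\|\beta\|_\Lambda^2\ge(\eta+E[f])^2+\epsilon_n\|f\|^2$.
So $|\eta|+\|f\|\le C\|\beta\|_\Lambda$, and $\ip{g}{\beta}=\eta+f-\ip{a}{\beta}$ yields the first of the bounds
\begin{equation}\label{eq:coercive}
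E[\ip{g}{\beta}^2]\le C\|\beta\|_\Lambda^2,\qquad \|\beta\|^2\le Cnr_n^2\,\|\beta\|_\Lambda^2 .
\end{equation}
In infinite dimension the second bound follows from $\tau_n\|h\|^2\le\|\beta\|^2_\Lambda$.
In finite dimension it follows from the first, because $E[\ip{g}{\beta}^2]=E[h^TV_0h]$ is positive definite in $h$ by e).

\paragraph{The Finite-Dimensional Case}
Let $\dim\cH<\infty$ and fix $K$.
Uniformly over $|\theta-\theta_0|,\|\beta\|\le Kn^{-1/2}$, Assumption~d) gives $\max_i|\ip{a_\theta(W_i)}{\beta}|=o_p(1)$, and the uniform law gives $E_n[a_\theta\otimes a_\theta]\pto\Sigma$ in Hilbert--Schmidt norm.
Since $\tau_n\pto0$, on this set \eqref{eq:L} becomes
\begin{equation}\label{eq:finite}
L(\theta,\beta)=\ip{\hat g(\theta)}{\beta}-\tfrac12\|\beta\|_\Lambda^2+o_p(n^{-1}).
\end{equation}

\subsection{Proof of Theorem~\ref{th:consistency} (Consistency)}
\begin{proof}
We first show that $R(\theta_0)=O_p(r_n^2)$.
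If $\dim\cH=\infty$, the inequality $\varphi^*(y)\ge y$ gives
\[
L(\theta_0,\beta)\le\alpha(E_n-E_Q)[f]+\ip{E_\omega[g]}{\beta}-\tfrac12\ip{\beta}{\Gamma\beta}\le C\alpha^2+\frac{\|E_\omega[g]\|^2}{2\tau_n}.
\]
The same inequality and f) give $E_Q[M]=O_p(1)$, so $E_\omega[g]=O_p(n^{-1/2})$ as required.
If $\dim\cH<\infty$, take $K$ large.
By \eqref{eq:coercive} and \eqref{eq:finite}, with probability close to one $L(\theta_0,\cdot)$ is negative on the sphere $\|\beta\|=Kn^{-1/2}$.
Being concave and zero at the origin, it is then negative outside the sphere, while inside it is $O_p(n^{-1})$.

Next let $\sigma_n\ge n^{-1/2}$ satisfy $\sigma_n\max_iM(X_i)\pto0$.
Evaluating \eqref{eq:L} at $\beta=\sigma_n\hat g(\theta)/\|\hat g(\theta)\|$, with $0/0=0$, gives $R(\theta)\ge\sigma_n\|\hat g(\theta)\|-O_p(\sigma_n^2)$ uniformly on $\Theta$.
Since $R(\hat\theta)\le R(\theta_0)+o_p(n^{-1})$, we obtain
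\begin{equation}\label{eq:moment}
\|\hat g(\hat\theta)\|=O_p(\sigma_n+r_n^2/\sigma_n).
\end{equation}
By d) we may take $\sigma_n=n^{-1/2}$, and then the right side is $o_p(1)$.
By the uniform law, $\hat g(\theta)$ converges uniformly to the continuous function $E[g_\theta]$, whose only zero is $\theta_0$ by a) and richness.
Compactness of $\Theta$ gives $\hat\theta\pto\theta_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:normality} (Asymptotic Normality)}
The assumptions of Theorem~\ref{th:normality} are now in force, so $\Lambda$ and $r_n$ are deterministic.
Let $G=E[\nabla_\theta g_{\theta_0}]:\R^p\to\cM$, that is, $\ip{Gt}{\beta}=E[h(Z)^TD_0t]$.
Richness and j) show that $G$ is injective.
The uniform law for $\nabla_\theta g_\theta$ gives
\begin{equation}\label{eq:linear}
\hat g(\theta_0+t)=\hat g(\theta_0)+Gt+o_p(|t|)
\end{equation}
uniformly on shrinking neighborhoods of $t=0$.
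We expand the objective around
\[
\beta_n=\Lambda^{-1}\hat g(\theta_0)=E_n[\gamma],\qquad \gamma=\Lambda^{-1}g .
\]
By \eqref{eq:coercive}, $\|\beta_n\|=O_p(\sqrt n\,r_n^2)=o_p(1)$.
Write $\|u\|_q=E_n[|u|^q]^{1/q}$ and $\hat\Sigma=E_n[a\otimes a]$.
The first lemma is needed only in infinite dimension.

\begin{lemma}\label{lem:moments}
Let $\dim\cH=\infty$.
\begin{itemize}
\item[(i)] If $q\in\{2,4\}$ and $e$ is a fixed $\cM$-valued function with $E\|e(W)\|^q<\infty$, then $\|\ip{e}{\beta_n}\|_q=O_p(r_n)$.
\item[(ii)] Uniformly in $\delta\in\cM$, we have $\ip{(\hat\Sigma-\Sigma)\delta}{\delta}=o_p(1)\|\delta\|_\Lambda^2$ and $\ip{(\hat\Sigma-\Sigma)\beta_n}{\delta}=O_p(r_n^2)\|\delta\|_\Lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
A subscript $i$ denotes evaluation at $W_i$.
The $\gamma_i$ are i.i.d.\ and centered.
By \eqref{eq:coercive}, for each fixed $u\in\cM$,
\begin{equation}\label{eq:gamma}
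\|\gamma\|\le CM/\tau_n,\qquad E[\ip{u}{\gamma}^2]\le C\|\Lambda^{-1}u\|_\Lambda^2\le C\|u\|^2/\tau_n .
\end{equation}

(i) Split $\ip{e_i}{\beta_n}=n^{-1}\ip{e_i}{\gamma_i}+n^{-1}\sum_{j\ne i}\ip{e_i}{\gamma_j}$.
The first term is bounded by $C\|e_i\|r_n^2\max_jM_j=\|e_i\|\,o_p(r_n)$, because $\max_jM_j=o_p(n^{1/4})$ and $r_n=o(n^{-1/4})$.
Given $W_i$, the second is a sum of independent centered variables.
By \eqref{eq:gamma} and g), its conditional fourth moment is at most
\[
C\|e_i\|^4\big(n^{-2}\tau_n^{-2}+n^{-3}\tau_n^{-4}\big)\le C\|e_i\|^4r_n^4 .
\]
Its $q$th moment is thus at most $Cr_n^qE\|e\|^q$, and Markov's inequality proves (i).

(ii) The operators $\Delta_i=a_i\otimes a_i-\Sigma$ are centered, and $E\|\Delta_i\|_{\mathrm{HS}}^2\le CE[M^4]$.
So $\|\hat\Sigma-\Sigma\|=O_p(n^{-1/2})=o_p(\tau_n)$, and \eqref{eq:coercive} gives the first claim.

For the second, write $(\hat\Sigma-\Sigma)\beta_n=n^{-2}\sum_{i,j}\Delta_i\gamma_j$.
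Two off-diagonal terms are uncorrelated unless they involve the same pair of indices.
By Cauchy--Schwarz and \eqref{eq:gamma}, summed over an orthonormal basis,
\[
E\Big\|n^{-2}\sum_{i\ne j}\Delta_i\gamma_j\Big\|^2\le\frac{2}{n^2}E\|\Delta_1\gamma_2\|^2\le\frac{C}{n^2\tau_n}E\|\Delta_1\|_{\mathrm{HS}}^2 .
\]
As $\|\delta\|\le C\tau_n^{-1/2}\|\delta\|_\Lambda$, these terms contribute $O_p(r_n^2)\|\delta\|_\Lambda$.
The diagonal terms contribute
\[
n^{-1}\big|E_n[\ip{a}{\gamma}\ip{a}{\delta}]-\ip{\Sigma\beta_n}{\delta}\big|\le Cr_n^2\|M^2\|_2\|\ip{a}{\delta}\|_2+Cn^{-1}\|\beta_n\|\|\delta\|_\Lambda ,
\]
which is also $O_p(r_n^2)\|\delta\|_\Lambda$ by the first claim.
\end{proof}

\begin{lemma}[Quadratic Expansion]\label{lem:expansion}
Put $L_0=L(\theta_0,\beta_n)$. For each $K$, uniformly over $|t|,\|\delta\|\le Kr_n$,
\[
L(\theta_0+t,\beta_n+\delta)=L_0+\ip{Gt}{\beta_n+\delta}-\tfrac12\|\delta\|_\Lambda^2+o_p\big(n^{-1}+|t|^2+\|\delta\|_\Lambda^2\big).
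\]
\end{lemma}
\begin{proof}
In finite dimension $\beta_n=O_p(n^{-1/2})$, and it suffices to insert \eqref{eq:linear} and $\hat g(\theta_0)=\Lambda\beta_n$ into \eqref{eq:finite}.

Let $\dim\cH=\infty$, and write $\simeq$ for equality up to the stated remainder.
Since $r_n^2=o(n^{-1/2})$, every term of size $O_p(r_n^2)(|t|+\|\delta\|_\Lambda)$ is $\simeq0$.
With $\theta=\theta_0+t$, decompose $\ip{a_\theta}{\beta_n+\delta}=v+d$, where
\[
v=\ip{a}{\beta_n},\qquad d=\ip{a}{\delta}-\zeta,\qquad \zeta=\ip{g_\theta-g}{\beta_n+\delta}.
\]
If $h_n$ is the last component of $\beta_n$, then $|\zeta|\le|t|M_1(|h_n(Z)|+C\|\delta\|)$.
Apply Lemma~\ref{lem:moments}(i) to $v$ with $q=4$ and to the coordinates of $M_1h_n(Z)$ with $q=2$.
Together with part (ii), this gives
\[
\|v\|_4=O_p(r_n),\qquad \|\zeta\|_2=O_p(r_n)|t|,\qquad \|d\|_2=O_p(|t|+\|\delta\|_\Lambda).
\]
The bounds $|v_i|\le n^{1/4}\|v\|_4$, $|\zeta_i|\le n^{1/2}\|\zeta\|_2$ and $|\ip{a_i}{\delta}|\le Cr_n\max_jM_j$ show that $\max_i(|v_i|+|d_i|)=o_p(1)$.
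So \eqref{eq:L} applies at both $(\theta,\beta_n+\delta)$ and $(\theta_0,\beta_n)$, and we compare its terms.

By k), $\rho'(y)=y+O(y^2)$. Integrating from $v$ to $v+d$ gives
\[
E_n[\rho(v+d)-\rho(v)]=E_n[vd+\tfrac12d^2]+O_p\big(\|v\|_4^2\|d\|_2+\max_i|d_i|\,\|d\|_2^2\big)\simeq E_n[vd+\tfrac12d^2].
\]
By Cauchy--Schwarz and the bound on $\|\zeta\|_2$, we may drop $\zeta$ from $d$ on the right.
Lemma~\ref{lem:moments}(ii) then replaces $\hat\Sigma$ by $\Sigma$, so
\[
E_n[\rho(v+d)-\rho(v)]\simeq\ip{\Sigma\beta_n}{\delta}+\tfrac12\ip{\delta}{\Sigma\delta}.
\]
The penalty increases by exactly $\ip{\Gamma\beta_n}{\delta}+\frac12\ip{\delta}{\Gamma\delta}$.
Finally, i) and k) give $\hat g(\theta)-\hat g(\theta_0)-Gt=O_p(n^{-1/2}|t|+|t|^2)$.
Since $\|\beta_n+\delta\|=o_p(1)$, it follows that
\[
\ip{\hat g(\theta)}{\beta_n+\delta}-\ip{\hat g(\theta_0)}{\beta_n}\simeq\ip{Gt}{\beta_n+\delta}+\ip{\hat g(\theta_0)}{\delta}.
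\]
Combining the three differences and using $\hat g(\theta_0)=(\Sigma+\Gamma)\beta_n$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $S_n=G^*\beta_n$ and $J_n=G^*\Lambda^{-1}G$. Then $S_n=E_n[s_\epsilon]+o_p(n^{-1/2})$ and $J_n\to J$.
\end{lemma}
\begin{proof}
The functions $\psi_0^Th$ with $h\in\cH$ are dense in $\cU$.
Indeed, if $\psi_0^T\tilde h\in\cU$ is orthogonal to all of them, then the integrable function $V_0\tilde h=E[\psi_0\psi_0^T\tilde h\mid Z]$ vanishes by richness, and so $\tilde h=0$.

Fix $t\in\R^p$. The vector $\delta_t=\Lambda^{-1}Gt$ minimizes $\|\beta\|_\Lambda^2-2\ip{Gt}{\beta}$.
With $u=\psi_0^Th$ we have $\ip{Gt}{\beta}=E[u\,t^Ts]$, and the minimization over $(\eta,f)$ is a ridge regression:
\[
\min_{\eta,f}\ E[(\eta+f-u)^2]+\epsilon_n\|f\|^2=\min_f\ \|\iota f-u\|_{L^2}^2+\epsilon_n\|f\|^2=\ip{u}{A_{\epsilon_n}u}_{L^2}.
\]
The minimum is attained at $f=\iota^*(T+\epsilon_nI)^{-1}u$.
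Completing the square, we see that the last component $h_t$ of $\delta_t$ minimizes
\[
\big\|A_{\epsilon_n}^{1/2}(\psi_0^Th-t^Ts_{\epsilon_n})\big\|_{L^2}^2+\tau_n\|h\|^2
\]
over $\cH$, where the second term is absent in finite dimension.
Now $A_{\epsilon_n}\to A_\epsilon$ in norm and $A_{\epsilon_n}\succeq cI$, so $s_{\epsilon_n}\to s_\epsilon$ in $L^2$.
By density and $\tau_n\to0$, the minimum tends to zero.
Hence the deterministic centered functions $u_t=\psi_0^Th_t$ converge to $t^Ts_\epsilon$ in $L^2(P_0)$.
Since $t^TS_n=\ip{\delta_t}{\hat g(\theta_0)}=E_n[u_t]$, Chebyshev's inequality gives the first claim.
The second follows from $J_nt=E[s\,u_t]$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:normality}}
\begin{proof}
We first approximate the profile.
Let $|t|\le Kn^{-1/2}$ and $\ell_n(t)=t^TS_n+\frac12t^TJ_nt$.
The vector $\delta_t=\Lambda^{-1}Gt$ satisfies $\|\delta_t\|_\Lambda^2=t^TJ_nt=O(n^{-1})$.
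By \eqref{eq:coercive}, $\|\delta\|=O(r_n)$ on the ball $\|\delta-\delta_t\|_\Lambda\le n^{-1/2}$, and there Lemma~\ref{lem:expansion} reads
\[
L(\theta_0+t,\beta_n+\delta)=L_0+\ell_n(t)-\tfrac12\|\delta-\delta_t\|_\Lambda^2+o_p(n^{-1}).
\]
With probability tending to one, the value at the center of the ball exceeds all values on its boundary, and hence by concavity all values outside.
Therefore
\begin{equation}\label{eq:profile}
R(\theta_0+t)=L_0+\ell_n(t)+o_p(n^{-1})\qquad\text{uniformly over }|t|\le Kn^{-1/2}.
\end{equation}

Next we bound $\hat t=\hat\theta-\theta_0$.
By d) in finite dimension and by k) otherwise, \eqref{eq:moment} applies with $\sigma_n=r_n$, so $\hat g(\hat\theta)=O_p(r_n)$.
Consistency, \eqref{eq:linear} and injectivity of $G$ then give $\hat t=O_p(r_n)$.
Only the last component of $Gt$ is nonzero, so $\|Gt\|_\Lambda^2\le C_1\|Gt\|^2$ for a constant $C_1$.
Lemma~\ref{lem:expansion} with $\delta=G\hat t/C_1$ yields
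\[
R(\hat\theta)\ge L_0-|S_n||\hat t|+(c-o_p(1))|\hat t|^2-o_p(n^{-1}).
\]
On the other hand, \eqref{eq:profile} at $t=0$ gives $R(\hat\theta)\le L_0+o_p(n^{-1})$.
As $S_n=O_p(n^{-1/2})$ by Lemma~\ref{lem:limit}, we conclude that $\hat t=O_p(n^{-1/2})$.

Finally, the minimizer $\tilde t=-J_n^{-1}S_n$ of $\ell_n$ is also $O_p(n^{-1/2})$.
Applying \eqref{eq:profile} at both points gives
\[
\tfrac12(\hat t-\tilde t)^TJ_n(\hat t-\tilde t)=\ell_n(\hat t)-\ell_n(\tilde t)=R(\hat\theta)-R(\theta_0+\tilde t)+o_p(n^{-1})\le o_p(n^{-1}).
\]
Thus $\hat t=\tilde t+o_p(n^{-1/2})$, and the theorem follows from Lemma~\ref{lem:limit} and the central limit theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:efficiency} (Efficiency)}
\begin{proof}
Since $E[s_\epsilon s^T]=J$, the covariance matrix of $J^{-1}s_\epsilon-\cI^{-1}s$ is $\Xi(\epsilon)-\Xi_0$.
This proves the lower bound.
Equality forces $s_\epsilon=Bs$ for a matrix $B$.
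Conversely, $s_\epsilon=Bs$ gives $J=B\cI$ and hence equality.
Such a $B$ exists exactly when $A_\epsilon^{-1}$, or equivalently $A_\epsilon$, preserves the span of the components of $s$.

The spectrum of $A_\epsilon^{-1}$ lies in $[1,b]$, so $A_\epsilon^{-2}\preceq(1+b)A_\epsilon^{-1}-bI$. Therefore
\[
E[s_\epsilon s_\epsilon^T]\preceq(1+b)J-b\,\cI\preceq\frac{(1+b)^2}{4b}J\cI^{-1}J,
\]
where the last two matrices differ by $b\,(\cI-\frac{1+b}{2b}J)\cI^{-1}(\cI-\frac{1+b}{2b}J)\succeq0$.
Multiplying by $J^{-1}$ on both sides gives the upper bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter} (Counterexample)}
\begin{proof}
Here $\cU=\{Xh(Z):h\in L^2(P_Z)\}$ and $s=-X$.
For $x=\pm1$ we have $E[e^{-(x-X)^2}X]=\kappa x$.
By independence, $T$ maps the function $xh(z)$ to $\kappa x\,E[e^{-(z-Z)^2}h(Z)]$.
So the self-adjoint operator $T$ preserves $\cU$, and $A_\epsilon^{-1}=I+T/\epsilon$ on $\cU$.
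Hence $s_\epsilon=-X(1+\kappa\mu(Z)/\epsilon)$, and Theorem~\ref{th:normality} gives
\[
\Xi(\epsilon)=\frac{E[(\epsilon+\kappa\mu(Z))^2]}{(\epsilon+\kappa E[\mu(Z)])^2},
\]
which is the stated formula.
The variance of $\mu(Z)$ is positive, because $\mu(0)-\mu(1)=(1-e^{-1})/2$ in design (i) and $\mu'(0)=1-e^{-1}$ in design (ii).
\end{proof}

\end{document}
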